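# Optimal query exponents for black-box merit function evaluation from Gibbs states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based reinforcement learning uses the free energy of a Boltzmann machine as its merit function. Jerbi et al. evaluate it to precision $\varepsilon$ from the Hamiltonian and a circuit for its purified Gibbs state. Their cost scales as $p^{-2}\varepsilon^{-1}$, where $p$ is a lower bound on the eigenvalues of that state. We determine how far this can be improved when the Hamiltonian and the circuit are black boxes. For $p^{3/7}\le\varepsilon\le1/20$, up to logarithms and a factor of the Hamiltonian norm bound, the worst-case number of queries is $p^{-2/11}\varepsilon^{-10/11}$. For diagonal Hamiltonians it is $p^{-1/7}\varepsilon^{-6/7}$. In terms of the dimension $N$, the corresponding costs at constant precision are $N^{2/7}$ and $N^{1/5}$. We also find the constant-precision cost for every list of $m$ temperatures fixed in advance, up to a further factor $m^2$. The lower bounds for general Hamiltonians come from an adversary argument on complex Grassmannians. They do not constrain algorithms that inspect the weights of a particular Boltzmann machine.

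## I. Introduction

Energy-based agents score a state-action pair by the negative free energy of a model whose visible units are clamped to that pair [1]. Jerbi, Trenkwalder, Poulsen Nautrup, Briegel and Dunjko [2] developed a hybrid quantum-classical scheme for training such agents, which covers deep and quantum Boltzmann machines. For these models, the free energy has to be estimated at every update.

Theorem 2 of Ref. [2] does so using the purified Gibbs state at a single temperature. This is an attractive resource, since in a variational implementation each further Gibbs state needs its own trained circuit. However, the subroutine estimates energy and entropy separately. The entropy estimator [3] uses $\widetilde O(1/(p^2\varepsilon))$ preparations, where $p$, there called $p_{\min}$, bounds the eigenvalues of the Gibbs state from below. With $K$ hidden units we have $p\le2^{-K}$, so this expression is at least $4^K$. How much of that cost is unavoidable?

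*Contributions.* We answer this question for subroutines that use the Hamiltonian and the Gibbs circuit as black boxes. The table gives the number of queries in dimension $N=2^K$, omitting logarithms and a factor of the Hamiltonian norm bound. Each entry in the last two columns is both an upper and a lower bound, for $\varepsilon\le1/20$ in the stated range.

| Known parameter | Ref. [2] | Diagonal $H$ | General $H$ |
|---|---|---|---|
| $p$, with $\varepsilon\ge p^{3/7}$ | $p^{-2}\varepsilon^{-1}$ | $p^{-1/7}\varepsilon^{-6/7}$ | $p^{-2/11}\varepsilon^{-10/11}$ |
| $N$, with $\varepsilon\ge N^{-3/5}$ | none | $N^{1/5}\varepsilon^{-4/5}$ | $N^{2/7}\varepsilon^{-6/7}$ |

An unknown eigenbasis therefore makes the task polynomially harder. We also give a formula for the cost when circuits are supplied at any fixed list of temperatures. The algorithms apply to the models of Ref. [2]. The hard instances are two-level oracle Hamiltonians rather than explicit Boltzmann machines.

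Sec. II fixes the access model and reviews earlier work. Sec. III states the results and gives the algorithms, Sec. IV proves the lower bounds, and Sec. V discusses what remains open. The adversary argument is deferred to the Appendix.

## II. Background & preliminaries

### A. Merit functions and access models

Let $H$ be the clamped Hamiltonian on $\mathbb C^N$, shifted by a known constant so that $0\preceq H\preceq W$, where $W\ge1$. For a Boltzmann machine, $W$ is of the order of the $\ell_1$-norm of the weights. Write
$$Z_\beta=\operatorname{Tr}e^{-\beta H},\qquad \rho_\beta=e^{-\beta H}/Z_\beta,\qquad \rho=\rho_1,\qquad F=-\ln Z_1 .$$
The merit value is $-F$. The task is to estimate it within $\varepsilon$ with probability at least $2/3$. Throughout,
$$d=1\ \text{ if $H$ is promised to be diagonal},\qquad d=2\ \text{ otherwise}.$$

**Access models.** A *Hamiltonian call* applies a block encoding of $H/W$. A *Gibbs call* at $\beta$ applies a unitary that maps a fixed state to an exact purification of $\rho_\beta$. Inverse and controlled calls are allowed, and an algorithm must work for every valid choice of these unitaries. Other gates are not counted. The state $\rho_0=I/N$ is free.

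Our algorithms accept any purification. Our lower bounds hold even for the coherent encoding $|\sqrt{\rho_\beta}\rangle\!\rangle$ of Lemma 1 in Ref. [2], where $|A\rangle\!\rangle=\sum_jA|j\rangle\otimes|j\rangle$. The notation $\widetilde O$ hides polylogarithms of $N$, $W$, $1/\varepsilon$ and the displayed bound.

### B. Earlier approaches

**Entropy and partition functions.** Entropy can be estimated with $\widetilde O(N/\varepsilon^{3/2})$ purified queries [4]. Partition functions can be estimated without a Gibbs circuit at a cost growing as $\sqrt N$ [5], which is the best dependence on $N$ that we know in the literature for our single-temperature problem with general $H$.

With our oracles at sufficiently many adaptively chosen temperatures, Wang, Stilck França and Slezak [6] obtain a cost polynomial in $K$, $W$ and $1/\varepsilon$. They also prove an $\Omega(W/\varepsilon)$ lower bound by shifting the energy. For classical annealing, polynomial lower bounds on non-adaptive schedules appear in Refs. [7, 8].

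**Sum estimation.** The classical counterpart of the single-temperature problem is to estimate a total weight from uniform and proportional samples [9]. Beretta and Tětek [10] show that $\Theta(N^{1/3}\varepsilon^{-4/3})$ samples are needed when $\varepsilon\ge N^{-1/2}$. We borrow their division into a collision regime and a regime close to uniform.

**Counting with quantum states.** The closest lower bounds concern the size of a subset, given a membership oracle and its uniform superposition. They are due to Aaronson, Kothari, Kretschmer and Thaler [11] and to Belovs and Rosmanis [12]. Our diagonal lower bounds are reductions from that problem, and the lower bound $N^{1/5}$ is implicit in their work.

For subspaces, She and Yuen [13] treat the reflection oracle alone. Bounds of order $\sqrt r$ for testing mixedness or rank at scale $r$ from a state oracle alone are given in Ref. [14]. We need the exponent $2/3$ with both oracles present.

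### C. Quantum subroutines

**Estimation.** Amplitude estimation [15] uses one copy of a state and $M$ reflections about it to estimate an outcome probability $a$ within $O(\sqrt a/M+1/M^2)$. Repeatedly doubling $M$ gives relative error $\varepsilon$ at cost $\widetilde O(1/(\varepsilon\sqrt a))$, without prior knowledge of $a$.

Montanaro's algorithm [16] estimates the mean of a known observable within $\xi$, given a bound $\varsigma$ on its standard deviation. It uses polylogarithmically many copies of the state and $\widetilde O(1+\varsigma/\xi)$ reflections. Medians make the failure probabilities of both procedures negligible at logarithmic cost.

**Filters.** For $0<\tau\le1$ and real $E$, let
$$f_E(z)=\frac1{1+e^{\tau(z-E)}} .$$
Both $\sqrt{f_E}$ and $\sqrt{1-f_E}$ are analytic and bounded by $1$ on $|\operatorname{Im}z|\le\pi/2$. By Bernstein's theorem, they have $\xi$-approximations on $[-W,W]$ of degree $O(W\log(W/\xi))$. Singular value transformation [17] then block-encodes $\frac13\sqrt{f_E(H)}$ or $\frac13\sqrt{1-f_E(H)}$ with that many Hamiltonian calls. We take $\xi$ inverse polynomial in the number of uses and treat these *filters* as exact.

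A *step* means one Gibbs call or one filter. It uses at most $\widetilde O(W)$ Hamiltonian calls.

## III. Quantum algorithms for merit function evaluation

### A. Statement of the results

**Theorem 1 (One Gibbs state).** *Let $\varepsilon\le1/20$ and $0\le p\le1/N$. Suppose that Gibbs calls are available only at $\beta=1$, and that $\rho\succeq pI$. Put*
$$X=\min\Big\{(\varepsilon N^d)^{1/(2d+3)},\ (Np)^{-1/2}\Big\}.$$

*(a) $F$ can be estimated within $\varepsilon$ in $\widetilde O((1+X)/\varepsilon)$ steps.*

*(b) If $\varepsilon\ge N^{-3/5}$ and $W\ge2\ln N$, every algorithm makes $\Omega(X/\varepsilon)$ calls in total.*

Taking $p=0$ gives the second row of the table. The first row is the worst case over $N$.

**Corollary 1.** *Let $p^{3/7}\le\varepsilon\le1/20$ and $X_*=(\varepsilon/p^d)^{1/(4d+3)}$. Under the promise $\rho\succeq pI$, $\widetilde O(X_*/\varepsilon)$ steps suffice in every dimension. In some dimension, with $W=O(\log(1/p))$, $\Omega(X_*/\varepsilon)$ calls are necessary.*

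*Proof.* We have $X^{2d+3}X^{2d}\le\varepsilon N^d(Np)^{-d}$, so $X\le X_*$. The hypotheses also give $\sqrt2\le X_*\le(\varepsilon/p^2)^{1/11}$. Choose a power of two $N$ with $1\le NpX_*^2<2$. Then $Np\le1$, $X\ge X_*/\sqrt2$, and $\varepsilon^5N^3\ge(\varepsilon^7/p^3)^{7/11}\ge1$. Hence part (b) applies. ∎

**Theorem 2 (Any fixed schedule).** *Suppose that Gibbs calls are available at $0=\beta_0<\beta_1<\dots<\beta_m=1$, chosen independently of $H$. Put*
$$\tau_j=\beta_j-\beta_{j-1},\qquad s_j=\frac{\beta_j+\beta_{j-1}}{\tau_j},\qquad X=\max_{1\le j\le m}\min\Big\{e^{W\tau_j/4},\ N^{1/(2s_j+3/d)}\Big\}.$$
*Then $F$ can be estimated within $1/20$ in $\widetilde O(m^2X)$ steps, and every algorithm that does so makes $\Omega(X)$ calls.*

For example, $m$ equally spaced inverse temperatures give $X=\min\{e^{W/(4m)},N^{2/7}\}$ for general Hamiltonians.

The algorithms combine two subroutines. One is fast when neighboring Gibbs states overlap. The other is fast when $\rho$ is concentrated on few levels.

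### B. Comparing two temperatures

For $0\le\beta<\beta'\le1$, define the overlap
$$w=\operatorname{Tr}\frac{\rho_\beta\rho_{\beta'}}{\rho_\beta+\rho_{\beta'}} .$$
The first subroutine is Bennett's acceptance ratio method [18], run with amplitude estimation.

**Lemma 1.** *Without knowing $w$, one can estimate $\ln(Z_\beta/Z_{\beta'})$ within $\varepsilon$ in $\widetilde O(1/(\varepsilon\sqrt w))$ steps, with high probability.*

*Proof.* Use filters with $\tau=\beta'-\beta$, and define $E^*\in[0,W]$ by $Z_\beta/Z_{\beta'}=e^{\tau E^*}$. Let
$$a(E)=\operatorname{Tr}[\rho_\beta f_E(H)],\qquad b(E)=\operatorname{Tr}[\rho_{\beta'}(1-f_E(H))].$$
Since $\rho_{\beta'}=\rho_\beta e^{-\tau(H-E^*)}$,
$$a(E)/b(E)=e^{\tau(E-E^*)},\qquad a(E^*)=b(E^*)=w. \tag{1}$$
As $a$ increases and $b$ decreases, $\max\{a,b\}\ge w$ everywhere.

Search for $E^*$ by bisection. At each midpoint, estimate $a$ and $b$ within $\max\{a,b\}/100$, which takes $\widetilde O(w^{-1/2})$ steps. Stop if the estimates are within a factor $2$ of each other. Otherwise they reveal the sign of $E-E^*$. By (1), the search has stopped once the interval has length at most $1$.

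At the final point, $a,b\ge w/3$. Estimate both to relative error $\varepsilon/4$ and return $\tau E-\ln(a/b)$. ∎

### C. Evaluating a concentrated Gibbs state

Define the *effective rank* $R$ of $\rho$ by
$$\operatorname{Tr}\frac{\rho}{1+R\rho}=\frac12. \tag{2}$$
The left side decreases with $R$. It is at least $1/2$ at $R=1$ and, by concavity, at most $1/2$ at $R=N$. Thus $1\le R\le N$.

The second subroutine uses the pair observable for purity [19]. It balances stored copies against quantum search, in the spirit of collision finding [20].

**Lemma 2.** *Let $\varepsilon\le1/20$. Without knowing $R$, one can estimate $F$ within $\varepsilon$ in $\widetilde O\big(1/\varepsilon+(R^d/\varepsilon^2)^{1/3}\big)$ steps, with high probability, using Gibbs calls at $\beta=1$ only.*

*Proof.* *Step 1: choosing an energy.* Take $\tau=1$ and put $y=e^{E-F}$, so that $f:=f_E(H)=y\rho/(1+y\rho)$. Let
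$$g(E)=\operatorname{Tr}[\rho f],\qquad v(E)=g'(E)=\operatorname{Tr}[\rho f(1-f)].$$
We have $g\le y$, $0<v\le1/4$ and $|v'|\le v$.

Bisection on $[-2,W]$ finds $E_0$ with $0.3\le g(E_0)\le0.5$. There $y\le R\le N$ by (2), so $g(E_0-\ln10N)\le0.1$. It follows that $v(E_0-i)\ge0.2/(e\ln10N)$ for some integer $0\le i\le\ln10N$. By sampling at these points, in $\widetilde O(1)$ steps we find and fix an $E$ with
$$y\le R,\qquad v=\Omega(1/\log N).$$

*Step 2: reduction to a purity.* Apply the filter $\frac13\sqrt{1-f}$ to the purified Gibbs state. Call the whole output $|\phi\rangle$, including the flag that marks success. The flagged part has the subnormalized reduced state $\sigma=\rho(1-f)/9=f/(9y)$. Therefore
$$\mu:=\operatorname{Tr}\sigma^2=\frac v{81y},\qquad \operatorname{Tr}\sigma^3\le\frac\mu{9y}=\frac{9\mu^2}v .$$
In particular, $F=E-\ln(v/(81\mu))$. Amplitude estimation gives $v$ to relative error $\varepsilon/4$ in $\widetilde O(1/\varepsilon)$ steps. It remains to do the same for $\mu$.

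*Step 3: the observable.* On $|\phi\rangle^{\otimes k}$, let $h_{ij}$ vanish unless copies $i$ and $j$ are both flagged. When they are, it swaps their system registers if $d=2$, and projects onto equal computational basis states if $d=1$. Then
$$\langle h_{12}\rangle=\mu,\qquad\langle h_{12}^2\rangle\le\mu^{2-d},\qquad\langle h_{12}h_{13}\rangle=\operatorname{Tr}\sigma^3 .$$
Disjoint pairs are uncorrelated. The average $Y$ of the $h_{ij}$ thus has mean $\mu$ and
$$\operatorname{Var}Y\le\frac{36\mu^2}{vk}+\frac{4\mu^{2-d}}{k^2}. \tag{3}$$

*Step 4: the reflection.* Reflecting about $|\phi\rangle^{\otimes k}$ takes only $\widetilde O(\sqrt k)$ steps. The projectors $I-|\phi\rangle\langle\phi|$ on the $k$ registers commute, so their eigenvalues form a bit string. One coherent query to this string takes $O(1)$ steps: swap the addressed register into a fixed position, undo the preparation, test for the initial state, and reverse these operations. Compute the OR of the string by Grover search with negligible error, apply a phase, and uncompute.

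*Step 5: the cost.* Suppose we know that $\mu\le q\le1$, and take $k=\lceil(\varepsilon^2q^d)^{-1/3}\rceil$. By (3), mean estimation gives $\mu$ within $\varepsilon q/20$ in
$$\widetilde O\Big(k+\frac{\sqrt k}\varepsilon\Big(\frac1{\sqrt{vk}}+\frac1{kq^{d/2}}\Big)\Big)=\widetilde O(k+1/\varepsilon)$$
steps. Begin with $q=1$. If the estimate is at least $q/3$, its relative error is below $\varepsilon/4$ and we stop. Otherwise $\mu\le q/2$, and we halve $q$. Every value used satisfies $q\ge\mu=\Omega(1/(R\log N))$, which gives the claimed cost. ∎

### D. Combining the subroutines

The next lemma shows that a small overlap anywhere in the schedule forces a small effective rank at its end.

**Lemma 3.** *Let $0\le\beta<\beta'\le1$, $\tau=\beta'-\beta$ and $s=(\beta+\beta')/\tau$. Then $w\ge\frac12e^{-\tau W/2}$. If $w\le1/8$, then $R\le6N(8w)^s$.*

*Proof.* Put $f=f_{E^*}(H)$. If $E^*\ge W/2$, then $f\succeq(1+e^{\tau W/2})^{-1}I$. Otherwise the same holds for $1-f$. The first claim follows from (1).

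Now let $w\le1/8$ and $L=\tau^{-1}\ln(1/(8w))$. By Markov's inequality, $\rho_\beta$ gives mass at least $3/4$ to levels with $f\le4w$. On them $f/(1-f)\le8w$, so their energy is at least $E^*+L$. Hence
$$Z_\beta\le\tfrac43Ne^{-\beta(E^*+L)} .$$
Likewise, $\rho_{\beta'}$ gives mass at least $3/4$ to the levels with energy at most $E^*-L$. Their number $n_0$ satisfies
$$n_0\le e^{\beta'(E^*-L)}Z_{\beta'}=e^{\beta'(E^*-L)-\tau E^*}Z_\beta\le\tfrac43N(8w)^s .$$
Cooling from $\beta'$ to $1$ cannot decrease the mass of these lowest levels. Then (2) gives $1/2\le n_0/R+1/4$, that is, $R\le4n_0$. ∎

*Proof of Theorem 1(a).* Interleave Lemma 2 with Lemma 1 for $(\beta,\beta')=(0,1)$, and use the first answer. Since $R\le N$ and $\rho\succeq pI$,
$$w=\operatorname{Tr}\frac\rho{1+N\rho}\ge\max\Big\{\frac R{2N},\frac{Np}2\Big\}.$$
The second term gives the cost $\widetilde O((Np)^{-1/2}/\varepsilon)$.

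Let $X_0=(\varepsilon N^d)^{1/(2d+3)}$. If $R\ge N/X_0^2$, Lemma 1 takes $\widetilde O(X_0/\varepsilon)$ steps. Otherwise $(R^d/\varepsilon^2)^{1/3}\le X_0/\varepsilon$, and Lemma 2 takes $\widetilde O((1+X_0)/\varepsilon)$ steps. ∎

*Proof of the upper bound in Theorem 2.* Apply Lemma 1 to every consecutive pair with precision $1/(20m)$ and telescope, while running Lemma 2 alongside. If all overlaps satisfy $8w_j\ge X^{-2}$, the first procedure takes $\widetilde O(m^2X)$ steps.

Otherwise $8w_j<X^{-2}$ for some $j$. Lemma 3 gives $e^{W\tau_j/4}>X$, so the definition of $X$ forces $N\le X^{2s_j+3/d}$. Lemma 3 then gives $R\le6X^{3/d}$, and Lemma 2 takes $\widetilde O(X)$ steps. ∎

## IV. Matching lower bounds

### A. Distinguishing ranks

For a projector $\Pi$ of rank $x$, let $|P\rangle=|\Pi\rangle\!\rangle/\sqrt x$. With $|\bot\rangle$ an additional orthogonal basis state, define
$$S_\Pi=I-2\Pi,\qquad V_\Pi=I-(|\bot\rangle-|P\rangle)(\langle\bot|-\langle P|).$$
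Thus $V_\Pi$ exchanges $|\bot\rangle$ and $|P\rangle$.

**Theorem 3 (Rank estimation with two oracles).** *Let $r<r'\le2r$, $N\ge8r$ and $\eta=(r'-r)/r$. Suppose an algorithm with controlled access to $S_\Pi$ and $V_\Pi$ distinguishes rank $r$ from rank $r'$ with probability at least $2/3$. Then it makes $\Omega(\eta^{-1}\sqrt{N/r})$ calls in total, or $\Omega((r^d/\eta^2)^{1/3})$ calls to $V_\Pi$. Here $d=1$ if $\Pi$ is promised to be diagonal, and $d=2$ otherwise.*

The case $d=1$ is Theorem 1 of Belovs and Rosmanis [12], restricted to their membership and state-generating oracles. Two calls to the latter implement $V_\Pi$. The case $d=2$ is proved in the Appendix.

### B. Two-level Hamiltonians

Let $H_\Pi=\Delta(I-\Pi)=\frac\Delta2(I+S_\Pi)$. This is a linear combination of two unitaries, the form of access used by the energy subroutine of Ref. [2]. For rank $x$, the odds of the ground space at $\beta$ are
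$$o_\beta(x)=\frac{xe^{\beta\Delta}}{N-x}.$$

**Lemma 4.** *Let $\varepsilon\le1/20$, $1/\varepsilon\le r\le N/8$, $r'=r+\lceil6\varepsilon r\rceil$, $0\le\Delta\le W$ and $X\ge1$. Assume that $o_1(r)\ge1$, that $r/N=O(X^{-2})$, and that*
$$\min\{o_\beta(r),1/o_\beta(r)\}=O(X^{-2})$$
*at every available $\beta$. Estimating $F$ within $\varepsilon$ for all $H_\Pi$ with $\Pi$ of rank $r$ or $r'$ requires $\Omega(X/\varepsilon)$ calls in total, or $\Omega((r^d/\varepsilon^2)^{1/3})$ Gibbs calls.*

*Proof.* Here $6\varepsilon\le\eta\le7\varepsilon$. For rank $x$, we have $Z_1(x)=x+(N-x)e^{-\Delta}$. The assumption $o_1(r)\ge1$ gives $Z_1(r)\le2r$ and $e^{-\Delta}\le1/7$. Hence
$$Z_1(r')/Z_1(r)\ge1+3\eta/7>e^{2\varepsilon},$$
so an estimate of $F$ determines the rank.

A Hamiltonian call can be implemented with one call to $S_\Pi$. For Gibbs calls, let $|P^\perp\rangle=|I-\Pi\rangle\!\rangle/\sqrt{N-x}$. Then
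$$|\sqrt{\rho_\beta}\rangle\!\rangle=\sin\varphi\,|P\rangle+\cos\varphi\,|P^\perp\rangle,\qquad\tan^2\varphi=o_\beta(x).$$
If $x$ is known, the following circuit prepares this state exactly with $O(1)$ calls.

1. Rotate a control qubit by $\varphi$.
2. On one branch, prepare $|P\rangle$ using $V_\Pi$.
3. On the other, prepare $|I\rangle\!\rangle/\sqrt N$ and a qubit $\cos\chi|0\rangle+\sin\chi|1\rangle$, where $\sin\chi=1/(2\sqrt{1-x/N})$. The component $|P^\perp\rangle|1\rangle$ has amplitude $1/2$, so one round of amplitude amplification produces it exactly. Flip the qubit back to $|0\rangle$.
4. Erase the control using $S_\Pi$.

Only $\varphi$ and $\chi$ depend on $x$. Passing from $r$ to $r'$ changes $\chi$ by $O(\eta r/N)$ and $\ln o_\beta$ by $O(\eta)$. Since
$$\frac{\partial\varphi}{\partial\ln o_\beta}=\frac{\sqrt{o_\beta}}{2(1+o_\beta)}=O(1/X),$$
the circuit changes by $O(\varepsilon/X)$ in operator norm.

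Run the estimator using the angles for rank $r$. The simulation is exact at rank $r$. At rank $r'$, each call is within $O(\varepsilon/X)$ of a valid call. If the estimator makes at most $cX/\varepsilon$ calls, for a small enough constant $c$, it therefore identifies the rank with probability at least $0.6$. Repeat a constant number of times and apply Theorem 3. ∎

In the next two proofs, we may assume that $X$ exceeds a large constant. Otherwise the claim is $\Omega(1/\varepsilon)$, which follows from an energy shift as in Ref. [6]: $H=0$ and $H=3\varepsilon I$ have identical Gibbs states and block encodings at distance $O(\varepsilon)$.

*Proof of Theorem 1(b).* Take $r=\lceil N/X^2\rceil$ and $e^\Delta=X^4/4$. The condition $\varepsilon\ge N^{-3/5}$ implies $X^2\le\varepsilon N$. Thus $r\ge1/\varepsilon$ and $\Delta\le2\ln N$. Also $o_1(r)=\Theta(X^2)$.

Both ranks are at most $2N/X^2$. The least eigenvalue of $\rho$ is therefore
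$$\frac1{xe^\Delta+N-x}\ge\frac1{NX^2}\ge p,$$
as promised. Finally, $\varepsilon r^d\ge X^3$, so both alternatives in Lemma 4 give $\Omega(X/\varepsilon)$. ∎

*Proof of the lower bound in Theorem 2.* Let $j$ attain the maximum defining $X$, and take
$$r=\lceil NX^{-2s_j}\rceil\ge X^{3/d},\qquad\Delta=\frac{4\ln X}{\tau_j}\le W .$$
Since $4\beta_{j-1}/\tau_j=2s_j-2$ and $4\beta_j/\tau_j=2s_j+2$,
$$o_{\beta_{j-1}}(r)=\Theta(X^{-2}),\qquad o_{\beta_j}(r)=\Theta(X^2).$$
The odds increase with $\beta$, and $s_j\ge1$. Lemma 4 thus applies with $\varepsilon=1/20$, and both alternatives give $\Omega(X)$. ∎

## V. Conclusion and Outlook

For black-box merit function evaluation, the exponent of $1/p$ in Ref. [2] can be lowered from $2$ to $2/11$ and no further. The improvement comes from using the Hamiltonian to filter the Gibbs state, which avoids estimating the entropy. The obstruction is a sharp transition, between two available temperatures, into a ground space that is too large to count by comparing copies. Theorem 2 shows that such two-level systems are essentially the worst case for every fixed schedule.

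Three questions remain. Our non-diagonal hard instances are dense, so the exponent for sparse or stoquastic Hamiltonians could be smaller. We have not determined the cost when a small number of temperatures may be chosen adaptively. Finally, Lemma 2 stores many copies and operates on them jointly, so the optimal gate and memory costs may differ from the query costs found here.

## Appendix: Deferred proof of Theorem 3 for general projectors

We follow the plan of Belovs and Rosmanis [12]: identify corresponding irreducible components of the two input spaces, and damp the identification at high degree. The components are now indexed by partitions. A Casimir identity reduces the calculation to $2\times2$ matrices.

**Functions on the Grassmannian.** For $x\in\{r,r'\}$, let $\mathcal L_x$ be the polynomial functions on rank-$x$ projectors, with the inner product of the invariant probability measure. The group $U(N)$ acts by $(Uf)(\Pi)=f(U^\dagger\Pi U)$.

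For a partition $\lambda$, let $|\lambda|$ be its size and $\ell(\lambda)$ its number of rows. Write $[\nu,\lambda]$ for the irreducible representation with highest weight $(\nu_1,\nu_2,\dots,0,\dots,0,\dots,-\lambda_2,-\lambda_1)$. We use the classical multiplicity-free decomposition (see Ref. [21])
$$\mathcal L_x=\bigoplus_{\ell(\lambda)\le x}[\lambda,\lambda].$$

An *edge* is a pair $(\lambda,\lambda^+)$ in which $\lambda^+$ has one additional box. Its *content* $c$ is the column index of that box minus its row index. By Pieri's rule, every irreducible component of $\mathcal L_x\otimes\mathbb C^N$ has type $[\lambda^+,\lambda]$ for an edge. If $\ell(\lambda^+)\le x$, this type occurs exactly twice: once in $[\lambda,\lambda]\otimes\mathbb C^N$ and once in $[\lambda^+,\lambda^+]\otimes\mathbb C^N$. An equivariant operator acts on these two copies, in this order, as a $2\times2$ matrix.

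**The projector oracle.** Define the equivariant projector $\mathsf P_x$ on $\mathcal L_x\otimes\mathbb C^N$ by $(\mathsf P_x\psi)(\Pi)=\Pi\psi(\Pi)$.

Let $L_{ij}$ represent the matrix unit $e_{ij}$ on $\mathcal L_x$. It differentiates in the direction $[\Pi,e_{ij}]$, and $L_{ij}^\dagger=L_{ji}$. Put
$$\mathcal C=\sum_{i,j}L_{ij}L_{ji},\qquad\Lambda=\sum_{i,j}L_{ij}\otimes e_{ji}.$$
The Casimir operator has eigenvalue $\sum_i\alpha_i(\alpha_i+N+1-2i)$ at highest weight $\alpha$. On the tensor product it equals $\mathcal C\otimes I+N+2\Lambda$. Consequently, on an edge,
$$\Lambda=\operatorname{diag}(c,\,-N-c). \tag{A1}$$
The same eigenvalue formula shows that, if $f$ is supported on partitions of size at most $k$, then
$$\sum_j\|\Lambda(f\otimes|j\rangle)\|^2=\langle f,\mathcal Cf\rangle\le2k(N+k)\|f\|^2. \tag{A2}$$

We claim that
$$\mathsf P_x\Lambda\mathsf P_x=(x-N)\mathsf P_x,\qquad(I-\mathsf P_x)\Lambda(I-\mathsf P_x)=-x(I-\mathsf P_x). \tag{A3}$$
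Suppose $\psi=\Pi\psi$, and expand
$$(\Pi\Lambda\psi)_a=\sum_{i,j,b}\Pi_{aj}L_{ij}(\Pi_{ib}\psi_b)$$
by the product rule. The terms differentiating $\psi_b$ combine into a derivative in the direction $[\Pi,\Pi e_{ba}\Pi]=0$. For the other terms, $\sum_iL_{ij}\Pi_{ib}=x\delta_{jb}-N\Pi_{jb}$, so they sum to $(x-N)\psi_a$. This proves the first identity. The same calculation with $I-\Pi$ proves the second.

Consider an edge with $\ell(\lambda^+)\le r$, so that $c>-r$. The matrix (A1) is not scalar, so (A3) forces $\mathsf P_x$ to have rank one on this edge. Comparing (A1) and (A3), its range is spanned by
$$\big(\sqrt{x+c},\ z_x\sqrt{N-x+c}\big),\qquad|z_x|=1. \tag{A4}$$

**Aligning the phases.** Let $\mathcal R:\mathcal L_r\to\mathcal L_{r'}$ average a function over the rank-$r$ projectors contained in a given rank-$r'$ projector. By Schur's lemma, its restriction to $[\lambda,\lambda]$ is $a_\lambda\iota_\lambda$, where $a_\lambda\ge0$ and $\iota_\lambda$ is an equivariant isometry. Use the $\iota_\lambda$ to identify components of the two spaces.

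The map $\mathcal R\otimes I$ sends the range of $\mathsf P_r$ into that of $\mathsf P_{r'}$. On an edge it equals $\operatorname{diag}(a_\lambda,a_{\lambda^+})$. By (A4), $a_\lambda>0$ therefore implies both $a_{\lambda^+}>0$ and $z_r=z_{r'}$. Since $a_\varnothing=1$, the phases agree on every edge by induction.

Absorbing the common phase into the basis, $\mathsf P_x$ becomes
$$P(x)=\frac1n\begin{pmatrix}u&\sqrt{uv}\\ \sqrt{uv}&v\end{pmatrix},\qquad u=x+c,\quad v=N-x+c,\quad n=N+2c. \tag{A5}$$
We use this formula for all real $x\in[r,r']$.

**The adversary operator.** Set
$$\delta=\eta\sqrt{r/N},\qquad t=\min\{1/\delta,\ (r/\eta)^{2/3}\}.$$
Since $1/r\le\eta\le1$ and $N\ge8r$,
$$1/\eta\le t\le\min\{N/2,\,r^2\}.$$
Define $\Gamma=\bigoplus_\lambda\gamma_\lambda\iota_\lambda:\mathcal L_r\to\mathcal L_{r'}$, where
$$\gamma_\lambda=\max\Big\{0,\ 1-\frac{|\lambda|}t-\frac{4\ell(\lambda)^2}{r^2}\Big\}.$$
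Then $\|\Gamma\|=1$ and $\Gamma1=1$. We extend $\Gamma$ by the identity on other registers.

Call an edge *active* if $\gamma_\lambda>0$. On all other edges $\Gamma$ vanishes. On an active edge $-r/2<c<t$, so
$$r/2\le u\le2r+t\le N,\qquad v,n=\Theta(N).$$
Let $\kappa=\gamma_\lambda-\gamma_{\lambda^+}\ge0$. If the added box does not start a row, then $\kappa\le1/t$. If it does, then $c=-\ell(\lambda)\le0$ and $\kappa\le1/t+4(2|c|+1)/r^2$. In both cases,
$$\kappa\le5\eta,\qquad\kappa\le5/t+8\eta|c|/r. \tag{A6}$$

**Progress from $S_\Pi$.** On an active edge,
$$\|\Gamma P(r)-P(r')\Gamma\|\le\|P(r)-P(r')\|+\kappa P_{12}(r').$$
Since $\|P'(x)\|=1/(2\sqrt{uv})=O(1/\sqrt{rN})$, the first term is $O(\delta)$.

The second term is $O(\kappa\sqrt{u/N})$. For $c\le0$, this is $O(\delta)$ by (A6). For $c>0$, we have
$$\kappa\sqrt u\le\frac{\sqrt{2r}}t+\frac1{\sqrt t}=O(\eta\sqrt r),$$
using $t\ge1/\eta$ and $\eta r\ge1$. Thus
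$$\|\Gamma\mathsf P_r-\mathsf P_{r'}\Gamma\|=O(\delta). \tag{A7}$$

**Progress from $V_\Pi$.** Multiplication by the state $|P\rangle$ is the isometry
$$\mathsf M_xf=x^{-1/2}\sum_j\mathsf P_x(f\otimes|j\rangle)\otimes|j\rangle .$$
Let $D=\Gamma\mathsf P_r/\sqrt r-\mathsf P_{r'}\Gamma/\sqrt{r'}$ and $B(x)=P(x)/\sqrt x$. On an active edge,
$$D=\Gamma\big(B(r)-B(r')\big)+[\Gamma,B(r')].$$
We have $B_{12}=O(\sqrt{u/(rN)})$, and differentiating (A5) gives
$$xB_{11}'=\frac{x-c}{2n\sqrt x},\qquad xB_{12}'=-\frac{B_{12}}2\Big(\frac cu+\frac xv\Big),\qquad xB_{22}'=-\frac{x+v/2}{n\sqrt x}.$$
The first two expressions are $N^{-1/2}\,O(\sqrt{r/N}+|c|/r)$. The third is $O(r^{-1/2})$, and hence $N^{-1/2}\,O((N+c)/r)$.

By (A6) and $\sqrt{u/r}\le2+|c|/r$, the nonzero entries of the commutator have magnitude
$$\kappa B_{12}(r')=N^{-1/2}\,O(1/t+\eta|c|/r).$$
Integrate the derivatives over $[r,r']$ and use $\delta\le1/t$. The column of $D$ on which $\Lambda$ has eigenvalue $\omega\in\{c,-N-c\}$ then has norm $N^{-1/2}\,O(1/t+\eta|\omega|/r)$. Each edge has two columns, and $D$ vanishes on inactive edges. Therefore, for an absolute constant $C$,
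$$D^\dagger D\preceq\frac CN\Big(\frac1{t^2}+\frac{\eta^2}{r^2}\Lambda^2\Big).$$

Active edges involve only partitions of size at most $t+1\le2t\le N$. We may discard all other components of $f$ and apply (A2):
$$\|(\Gamma\mathsf M_r-\mathsf M_{r'}\Gamma)f\|^2=\sum_j\|D(f\otimes|j\rangle)\|^2\le C\Big(\frac1{t^2}+\frac{8\eta^2t}{r^2}\Big)\|f\|^2\le\frac{9C}{t^2}\|f\|^2 .$$
The last inequality uses $t^3\le(r/\eta)^2$.

The same edge estimates hold with $r,r'$ exchanged and $\Gamma$ replaced by $\Gamma^\dagger$. Taking adjoints gives $\|\Gamma\mathsf M_r^\dagger-\mathsf M_{r'}^\dagger\Gamma\|=O(1/t)$.

On functions of $\Pi$, the oracle $V_\Pi$ acts as $\mathsf V_x=I-(\mathsf J-\mathsf M_x)(\mathsf J-\mathsf M_x)^\dagger$, where $\mathsf Jf=f\otimes|\bot\rangle$. Both $\mathsf J$ and $\mathsf J^\dagger$ commute with $\Gamma$. Hence
$$\|\Gamma\mathsf V_r-\mathsf V_{r'}\Gamma\|=O(1/t). \tag{A8}$$

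**Completing the proof.** Defer all measurements, and regard the state of the algorithm on rank-$x$ inputs as a unit vector $\Psi_x$ in $\mathcal L_x\otimes\text{workspace}$. Consider $\langle\Psi_{r'},\Gamma\Psi_r\rangle$. Initially it equals $1$, and gates independent of $\Pi$ leave it unchanged. By (A7) and (A8), a controlled call to $S_\Pi$ changes it by $O(\delta)$, and a controlled call to $V_\Pi$ changes it by $O(1/t)$.

At the end, let $a\ge2/3$ and $b\le1/3$ be the average probabilities of answering "rank $r$" at the two ranks. The output projectors commute with $\Gamma$, so
$$|\langle\Psi_{r'},\Gamma\Psi_r\rangle|\le\sqrt{ab}+\sqrt{(1-a)(1-b)}\le2\sqrt2/3<1 .$$
The numbers $T_S$ and $T_V$ of calls to the two oracles therefore satisfy $\delta T_S+T_V/t=\Omega(1)$. Since $1/t\le\delta+(\eta/r)^{2/3}$, either $T_S+T_V=\Omega(\eta^{-1}\sqrt{N/r})$ or $T_V=\Omega((r/\eta)^{2/3})$. ∎
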